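# A Short Proof and a Correction of the Fritz John Conditions for Robust Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the Fritz John theorem of Chen, Köbis and Yao for locally Lipschitz multiobjective problems whose constraints are concave and upper semicontinuous in parameters ranging over compact convex sets. A piecewise linear example shows that the theorem is false as printed. We give a short penalty proof of a corrected version. Under the original hypotheses, even without their two convexlikeness assumptions, the conclusion holds for a relaxed partial subdifferential that takes nearby parameters into account. The printed conclusion follows when the partial Clarke subdifferentials have closed graphs, when the constraints are convex in the decision variable, or when they are affine in the parameters. The proof needs no theorem of the alternative, no subdifferential formula for a maximum and no Clarke regularity. We also derive conditions for properly robust efficient solutions, and Kuhn–Tucker conditions under a Slater condition and joint convexlikeness.

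**Keywords** Robust multiobjective optimization · Fritz John conditions · Clarke subdifferential · Penalty method

**Mathematics Subject Classification** 49J52 · 90C29 · 90C46

## 1 Introduction

In robust optimization, a decision must satisfy its constraints for every value of an uncertain parameter [1]. Each uncertain constraint therefore represents a family of inequalities, and a multiplier rule generally involves several members of that family. When the constraint is concave in the parameter, one expects a single worst-case value to suffice.

Clarke [2, Theorem 2.1] computed the generalized gradient of a pointwise maximum of regular functions whose partial generalized gradients are jointly upper semicontinuous. Working in this setting, Lee and Son [3] used concavity to remove the convex hull from the formula, and obtained optimality conditions with one parameter value per constraint. Lee and Lee [4] treated multiobjective problems. Mordukhovich and Nghia [5] studied suprema over arbitrary index sets. Chuong [6] gave robust conditions in terms of limiting subdifferentials, and Gadhi and Ohda [7] did so with convexificators. For minimax problems, Guo et al. [8] obtained conditions involving one maximizer for smooth data, while Shi and Luo [9] studied approximate stationarity in the Lipschitz nonconvex-concave case.

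Chen, Köbis and Yao [10, Theorem 3.1] stated a Fritz John theorem for objectives ordered by a general cone. Their other necessary conditions and their strong duality theorems rest on it. Its proof combines an alternative theorem [11], Clarke's calculus for sums and finite maxima, and the formula of [3, Theorem 2.4]. That formula does not hold under the hypotheses listed in [10]. In fact, *the theorem itself is false as printed* (Example 3.1), so its literal statement cannot be proved.

This paper proves two corrected forms with one argument. The first adds no hypothesis and relaxes the partial subdifferential in the conclusion. The second retains the printed conclusion and adds a condition (A3), which is implied by the upper semicontinuity used in [2,3]. Neither form needs regularity or convexlikeness. The idea is to make the worst-case parameter unique by a small strictly concave perturbation. The multipliers and the parameter then become continuous functions of the decision variable, and no convex hull ever has to be removed.

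The ingredients are classical. Penalization with a proximal term is used by McShane [12], and shifting the objective to keep the penalty positive is a device of Clarke [13]. Quadratic perturbation of an inner maximum is familiar from Nesterov's smoothing [14]. We estimate increments of a maximum as Danskin does [15]. The relaxed subdifferential is a variant of the one in [16, Sect. 2.8]. Our contribution is their combination into a direct proof, together with the counterexamples.

Section 2 fixes the setting and proves three elementary lemmas. Section 3 contains the optimality conditions and the examples. Section 4 concludes.

## 2 Preliminaries

All norms are Euclidean. Let $Q\subseteq\mathbb R^k$ be a proper closed convex cone with nonempty interior, and let $Q^*=\{\lambda:\lambda^\top q\ge0\ \forall q\in Q\}$. Let $V_i\subseteq\mathbb R^{n_i}$, $i=1,\dots,m$, be nonempty, convex and compact, and put $V=\prod_iV_i$. Let $f:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz, and write $g(x,v)=(g_1(x,v_1),\dots,g_m(x,v_m))^\top$ with $g_i:\mathbb R^n\times V_i\to\mathbb R$.

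As in [10], (UCMOP) denotes the problem of minimizing $f(x)$ with respect to $Q$ subject to $-g(x,v)\in\mathbb R^m_+$, where $v\in V$ is uncertain. Its robust feasible set is
$$F=\{x\in\mathbb R^n: g_i(x,u)\le0\ \ \forall u\in V_i,\ i=1,\dots,m\}.$$

Throughout, $g$ satisfies **Assumption A** of [10], in which we include the standing semicontinuity hypothesis of that paper:

- **(A1)** Every point has a neighborhood $U$ and a constant $L$ such that $\|g(y,v)-g(z,v)\|\le L\|y-z\|$ for all $y,z\in U$ and $v\in V$.
- **(A2)** Each $g_i(x,\cdot)$ is concave and upper semicontinuous on $V_i$.

The functions $\varphi_i(x)=\max_{u\in V_i}g_i(x,u)$ and $\varphi=\max_i\varphi_i$ are then locally Lipschitz, and $F=\{x:\varphi(x)\le0\}$.

**Definition 2.1** A point $\bar x\in F$ is *weakly robust efficient*, written $\bar x\in F^w$, if no $x\in F$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$. It is *properly robust efficient*, written $\bar x\in F^{pr}$, if it minimizes $\lambda^\top f$ over $F$ for some $\lambda\in\operatorname{int}Q^*$.

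Such a $\lambda$ is nonzero, so $F^{pr}\subseteq F^w$.

For a locally Lipschitz function $\ell$, the Clarke derivative
$$\ell^\circ(\bar x;d)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\ell(x+td)-\ell(x)}t$$
is the support function of the nonempty compact convex set $\partial\ell(\bar x)$. We use the rules $\partial(s\ell)=s\,\partial\ell$ for $s\in\mathbb R$ and $\partial(\ell_1+\ell_2)\subseteq\partial\ell_1+\partial\ell_2$ [16, Sect. 2.3]. The Clarke subdifferential of $g_i(\cdot,u)$ is denoted by $\partial_xg_i(\cdot,u)$.

Theorem 3.1 of [10] assumes, besides Assumption A, that $f$ and $\varphi$ are *convexlike*, meaning that $f(\mathbb R^n)+Q$ and $\varphi(\mathbb R^n)+\mathbb R_+$ are convex. It asserts that every $\bar x\in F^w$ admits $(\bar\lambda,\bar\mu)\in(Q^*\times\mathbb R^m_+)\setminus\{0\}$ and $\bar v\in V$ with
$$0\in\sum_{j=1}^k\bar\lambda_j\,\partial f_j(\bar x)+\sum_{i=1}^m\bar\mu_i\,\partial_xg_i(\bar x,\bar v_i),\qquad\bar\mu^\top g(\bar x,\bar v)=0.\tag{1}$$
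To correct this, we let the parameter move in the difference quotient.

**Definition 2.2** For $u\in V_i$, let
$$g_i^\sharp(\bar x,u;d)=\limsup\frac{g_i(x+td,u')-g_i(x,u')}t,$$
where $x\to\bar x$, $t\downarrow0$, and $u'\to u$ in $V_i$ with $g_i(\bar x,u')\to g_i(\bar x,u)$. The *relaxed partial subdifferential* is
$$\partial_x^\sharp g_i(\bar x,u)=\{\xi:\xi^\top d\le g_i^\sharp(\bar x,u;d)\ \ \forall d\in\mathbb R^n\}.$$

The function $g_i^\sharp(\bar x,u;\cdot)$ is finite by (A1), and it is positively homogeneous. Splitting an increment in the direction $d_1+d_2$ at the point $x+td_1$ shows that it is subadditive. It is therefore the support function of the nonempty compact convex set $\partial^\sharp_xg_i(\bar x,u)$. The choice $u'=u$ shows that this set contains $\partial_xg_i(\bar x,u)$. The following condition at $\bar x$ is assumed only where it is mentioned:

- **(A3)** $\partial^\sharp_xg_i(\bar x,u)=\partial_xg_i(\bar x,u)$ for every $i$ and every $u\in V_i$ with $g_i(\bar x,u)=0$.

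The main proof uses the next two standard facts.

**Lemma 2.1** *Let $\varepsilon>0$ and $\rho=\max_{v\in V}\|v\|^2$. The maximum*
$$\psi_i^\varepsilon(x)=\max_{u\in V_i}\big\{g_i(x,u)+\varepsilon(\rho-\|u\|^2)\big\}$$
*is attained at a unique point $v_i^\varepsilon(x)$. Both $\psi_i^\varepsilon$ and $v_i^\varepsilon$ are continuous, and*
$$\varphi_i(x)\le\psi_i^\varepsilon(x)\le g_i(x,v_i^\varepsilon(x))+\varepsilon\rho\le\varphi_i(x)+\varepsilon\rho.\tag{2}$$

*Proof* The maximand $h(x,u)$ is upper semicontinuous and strictly concave in $u$, so it has exactly one maximizer. The added term lies in $[0,\varepsilon\rho]$, which gives (2). As $y\to x$, (A1) gives $h(y,\cdot)\to h(x,\cdot)$ uniformly. Hence both $\psi_i^\varepsilon(y)$ and $h(x,v_i^\varepsilon(y))$ tend to $\psi_i^\varepsilon(x)$. By upper semicontinuity, every cluster point of $v_i^\varepsilon(y)$ maximizes $h(x,\cdot)$. Since $V_i$ is compact, $v_i^\varepsilon(y)\to v_i^\varepsilon(x)$. □

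**Lemma 2.2** *Let $\Pi$ be the projection onto a closed convex cone $K$. For $a\notin K$, put $z(a)=(a-\Pi a)/\|a-\Pi a\|$. Then $z$ is continuous outside $K$, and*
$$z(a)^\top a=\operatorname{dist}(a,K),\qquad z(a)^\top b\le\operatorname{dist}(b,K)\quad\text{for all }b.\tag{3}$$

*Proof* The projection is continuous and satisfies $z(a)^\top(q-\Pi a)\le0$ for $q\in K$. Taking $q=0$ and $q=2\Pi a$ gives $z(a)^\top\Pi a=0$. This proves the equality and shows that $z(a)^\top q\le0$ on $K$. Thus $z(a)^\top b\le z(a)^\top(b-\Pi b)\le\operatorname{dist}(b,K)$. □

The last lemma serves only to verify (A3).

**Lemma 2.3** *The equality $\partial_x^\sharp g_i(\bar x,u)=\partial_xg_i(\bar x,u)$ holds in each of the following cases.*

(i) *The map $\partial_xg_i$ is closed at $(\bar x,u)$: if $(x_l,u_l,\xi_l)\to(\bar x,u,\xi)$ with $u_l\in V_i$ and $\xi_l\in\partial_xg_i(x_l,u_l)$, then $\xi\in\partial_xg_i(\bar x,u)$. This holds if $\partial_xg_i$ is jointly upper semicontinuous.*

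(ii) *The function $g_i(\cdot,u')$ is convex for every $u'\in V_i$.*

(iii) *One has $g_i(x,u')=\sum_{r=1}^Na_r(u')h_r(x)$ with $a_r$ continuous and $h_r$ locally Lipschitz. This includes affine dependence on the parameter.*

*Proof* Fix $d$, and take $x_l,t_l,u_l$ as in Definition 2.2 whose quotients $\Delta_l$ tend to $g_i^\sharp(\bar x,u;d)$. It suffices to show that $\lim\Delta_l\le g_i(\cdot,u)^\circ(\bar x;d)$.

(i) Lebourg's mean value theorem [16, Theorem 2.3.7] gives $\Delta_l=\xi_l^\top d$, where $\xi_l\in\partial_xg_i(y_l,u_l)$ for some $y_l$ between $x_l$ and $x_l+t_ld$. The $\xi_l$ are bounded by (A1), and their cluster points lie in $\partial_xg_i(\bar x,u)$.

(ii) For small fixed $s>0$ and large $l$, convexity and (A1) give
$$s\Delta_l\le g_i(x_l+sd,u_l)-g_i(x_l,u_l)\le g_i(\bar x+sd,u_l)-g_i(\bar x,u_l)+2L\|x_l-\bar x\|.$$
Upper semicontinuity and $g_i(\bar x,u_l)\to g_i(\bar x,u)$ yield $s\lim\Delta_l\le g_i(\bar x+sd,u)-g_i(\bar x,u)$. Divide by $s$ and let $s\downarrow0$.

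(iii) Replacing $u_l$ by $u$ changes $\Delta_l$ by $O\big(\sum_r|a_r(u_l)-a_r(u)|\big)$, which tends to zero. □

## 3 Robust Necessary Optimality Conditions of (UCMOP)

We first prove the Fritz John conditions, then derive their variants, and finally show that the corrections are needed.

**Theorem 3.1** (Fritz John conditions) *Let Assumption A hold and let $\bar x\in F^w$. Then there are $(\bar\lambda,\bar\mu)\in(Q^*\times\mathbb R^m_+)\setminus\{0\}$ and $\bar v\in V$ such that*
$$0\in\sum_{j=1}^k\bar\lambda_j\,\partial f_j(\bar x)+\sum_{i=1}^m\bar\mu_i\,\partial^\sharp_xg_i(\bar x,\bar v_i),\qquad\bar\mu^\top g(\bar x,\bar v)=0.\tag{4}$$
*If (A3) also holds, then (1) holds.*

*Proof* **Step 1: construction.** Fix $e\in\operatorname{int}Q$ and let $K=-(Q\times\mathbb R^m_+)$. For $\varepsilon>0$, put
$$G_\varepsilon(x)=\big(f(x)-f(\bar x)+\varepsilon e,\ \psi_1^\varepsilon(x),\dots,\psi_m^\varepsilon(x)\big).$$
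If $G_\varepsilon(x)\in K$, then $x\in F$ by (2), and $f(x)-f(\bar x)\in-Q-\varepsilon e\subseteq-\operatorname{int}Q$. As $\bar x\in F^w$, this never happens. By Lemmas 2.1 and 2.2,
$$w_\varepsilon(x)=\big(z(G_\varepsilon(x)),\ v_1^\varepsilon(x),\dots,v_m^\varepsilon(x)\big)$$
is therefore a continuous map into the compact set
$$W=\{(\lambda,\mu)\in Q^*\times\mathbb R^m_+:\|(\lambda,\mu)\|=1\}\times V.$$

Let $x_\varepsilon$ minimize the continuous coercive function
$$P_\varepsilon(x)=\operatorname{dist}(G_\varepsilon(x),K)+\|x-\bar x\|^2.$$
Since $(0,\varphi_1(\bar x),\dots,\varphi_m(\bar x))\in K$, (2) gives
$$\|x_\varepsilon-\bar x\|^2\le P_\varepsilon(\bar x)\le\varepsilon(\|e\|+m\rho).$$
Thus, along some sequence $\varepsilon\downarrow0$, we have $x_\varepsilon\to\bar x$ and $w_\varepsilon(x_\varepsilon)\to(\bar\lambda,\bar\mu,\bar v)\in W$. All limits below are taken along this sequence.

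Now fix any $d\in\mathbb R^n$. By continuity, choose $t=t_\varepsilon\in(0,\varepsilon)$ such that $y=x_\varepsilon+td$ satisfies $\|w_\varepsilon(y)-w_\varepsilon(x_\varepsilon)\|<\varepsilon$. Write $(\lambda,\mu,v)=w_\varepsilon(y)$, suppressing the index $\varepsilon$. Then $y\to\bar x$ and $(\lambda,\mu,v)\to(\bar\lambda,\bar\mu,\bar v)$. This limit does not depend on $d$.

**Step 2: complementarity.** By (2) and (A1), $g_i(\bar x,v_i)\to\varphi_i(\bar x)$. Upper semicontinuity gives $g_i(\bar x,\bar v_i)\ge\varphi_i(\bar x)$, and so
$$g_i(\bar x,v_i)\to\varphi_i(\bar x)=g_i(\bar x,\bar v_i).\tag{5}$$
By (2) and (5), $G_\varepsilon(y)\to(0,g(\bar x,\bar v))$. By (3), $(\lambda,\mu)^\top G_\varepsilon(y)>0$. Hence $\bar\mu^\top g(\bar x,\bar v)\ge0$, and feasibility of $\bar x$ forces equality.

**Step 3: stationarity.** We use, in order, the minimality of $x_\varepsilon$, relation (3), and the fact that $v_i$ attains the maximum defining $\psi_i^\varepsilon(y)$:
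$$\begin{aligned}
\|x_\varepsilon-\bar x\|^2-\|y-\bar x\|^2
&\le\operatorname{dist}(G_\varepsilon(y),K)-\operatorname{dist}(G_\varepsilon(x_\varepsilon),K)\\
&\le(\lambda,\mu)^\top\big(G_\varepsilon(y)-G_\varepsilon(x_\varepsilon)\big)\\
&\le\lambda^\top\big(f(y)-f(x_\varepsilon)\big)+\mu^\top\big(g(y,v)-g(x_\varepsilon,v)\big).
\end{aligned}$$
Divide by $t$. The left side becomes $-2(x_\varepsilon-\bar x)^\top d-t\|d\|^2$, which tends to zero. The difference quotients on the right are bounded, so replacing $(\lambda,\mu)$ by $(\bar\lambda,\bar\mu)$ changes that side by $o(1)$. Taking upper limits and using (5), we obtain
$$0\le\sum_j(\bar\lambda_jf_j)^\circ(\bar x;d)+\sum_i\bar\mu_i\,g_i^\sharp(\bar x,\bar v_i;d).$$
The right side is the support function of the compact convex set in (4). It is nonnegative for every $d$, so that set contains $0$.

Finally, $\bar\mu_i>0$ implies $g_i(\bar x,\bar v_i)=0$. Hence (A3) turns (4) into (1). □

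**Remark 3.1** The proof in [10] passes through the formula
$$\partial\varphi_i(\bar x)=\bigcup\{\partial_xg_i(\bar x,u):u\in V_i,\ g_i(\bar x,u)=\varphi_i(\bar x)\}.\tag{6}$$
That route requires Clarke's theorem on maxima and a proof that the union is closed and convex, followed by a separate argument to produce the multipliers. Above, no maximum is subdifferentiated, and the multipliers and the parameter arise from a single limit. Concavity is used only for uniqueness in Lemma 2.1.

**Theorem 3.2** (Kuhn–Tucker conditions) *Let Assumption A hold and let $\bar x\in F^w$. Suppose that some $x_0$ satisfies $g_i(x_0,u)<0$ for all $i$ and $u\in V_i$, and that*
$$C=\{(f(x)-f(\bar x),\varphi(x)):x\in\mathbb R^n\}+(Q\times\mathbb R_+)$$
*is convex. Then the conclusions of Theorem 3.1 hold with $\bar\lambda\ne0$ and $\bar\lambda^\top f(\bar x)=\min_{x\in F}\bar\lambda^\top f(x)$.*

*Proof* Since $\bar x\in F^w$, the set $C$ misses $-\operatorname{int}(Q\times\mathbb R_+)$. Separation gives a nonzero $(\bar\lambda,\tau)\in Q^*\times\mathbb R_+$ with
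$$\bar\lambda^\top(f(x)-f(\bar x))+\tau\varphi(x)\ge0\quad\text{for all }x.$$
As $\varphi(x_0)<0$, we have $\bar\lambda\ne0$. The inequality also shows that $\tau\varphi(\bar x)=0$ and that $\bar x$ minimizes $\bar\lambda^\top f$ on $F$. Moreover, $(\bar x,\varphi(\bar x))$ solves
$$\min_{x,s}\ \bar\lambda^\top f(x)+\tau s\quad\text{s.t.}\quad g_i(x,u)-s\le0\quad\forall u\in V_i,\ i=1,\dots,m.$$
Theorem 3.1 for this scalar problem gives a nonzero $(\alpha,\bar\mu)\in\mathbb R_+\times\mathbb R^m_+$ and $\bar v\in V$. The $s$-component of its inclusion reads $\sum_i\bar\mu_i=\alpha\tau$. Thus $\alpha>0$, and we rescale to $\alpha=1$. The $x$-component and the sum rule give the inclusion in (4). Complementarity reads $\bar\mu^\top g(\bar x,\bar v)=\tau\varphi(\bar x)=0$. As before, (A3) gives (1). □

Theorem 3.2 applies in particular to $\bar x\in F^{pr}$. Without its two extra hypotheses, we have the following.

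**Theorem 3.3** (Properly robust efficient solutions) *Let Assumption A hold and let $\bar x\in F^{pr}$. Then the conclusions of Theorem 3.1 hold with $\bar\lambda^\top f(\bar x)=\min_{x\in F}\bar\lambda^\top f(x)$.*

*Proof* Let $\bar x$ minimize $\lambda^\top f$ on $F$, where $\lambda\in\operatorname{int}Q^*$. Theorem 3.1 for this scalar objective gives $(\alpha,\bar\mu)\ne0$ and $\bar v$. Put $\bar\lambda=\alpha\lambda$ and apply the sum rule. □

The first example shows that (1) can fail without (A3).

**Example 3.1** Let $n=2$, $k=m=1$, $Q=\mathbb R_+$, $V=[-1,1]$, and
$$f(x)=x_1-2x_2,\qquad g(x,v)=x_2+|x_1|-|x_1-v|+\max\{|x_1|-1,0\}.$$
The function $g$ is Lipschitz in $(x,v)$ and concave in $v$, so Assumption A holds. We have $\varphi(x)=x_2+|x_1|$. Thus $f$ and $\varphi$ are convex, and $x_0=(0,-1)$ satisfies the Slater condition of Theorem 3.2. On $F$ we have $f(x)\ge x_1+2|x_1|\ge0$, so $\bar x=0$ lies in $F^{pr}\subseteq F^w$.

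Suppose that (1) holds with $(\bar\lambda,\bar\mu)\ne0$. Since $\nabla f\ne0$, we must have $\bar\mu>0$. As $g(0,v)=-|v|$, complementarity forces $\bar v=0$. But $g(x,0)=x_2$ near the origin, so (1) becomes
$$\bar\lambda\,(1,-2)+\bar\mu\,(0,1)=(0,0).$$
This gives $\bar\lambda=\bar\mu=0$, a contradiction. Hence Theorems 3.1–3.4 of [10] all fail as printed.

Formula (6), which is (11) in [10], also fails here. Its left side is $[-1,1]\times\{1\}$ and its right side is $\{(0,1)\}$.

In contrast, $g^\sharp(0,0;d)=d_2+2|d_1|$. The triangle inequality gives the upper bound, and $x=0$, $u'=td_1$ attains it. Therefore $\partial_x^\sharp g(0,0)=[-2,2]\times\{1\}$, and (4) holds with $\bar\lambda=1$ and $\bar\mu=2$.

Clarke regularity cannot take the place of (A3).

**Example 3.2** In Example 3.1, replace $g$ by
$$g(x,v)=x_2+x_1^2+2|x_1|-\sqrt{x_1^2+3(x_1-v)^2}.$$
Assumption A holds because the square root is the norm of a linear function of $(x_1,v)$. We have $g(x,0)=x_2+x_1^2$. For $v\ne0$, the function $g(\cdot,v)$ is a convex function plus a smooth one. So every $g(\cdot,v)$ is Clarke regular everywhere.

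Choosing $v=x_1$ if $|x_1|\le1$, and $v=0$ otherwise, shows that $\varphi(x)\ge x_2+|x_1|$. Since $g(0,v)=-\sqrt3\,|v|$, the origin is again feasible and optimal. Condition (1) fails by the same computation as before.

In Theorem 3.2, convexity of $C$ cannot be replaced by the separate convexlikeness of $f$ and $\varphi$ assumed in [10].

**Example 3.3** Let $n=k=m=1$, $Q=\mathbb R_+$, $V=\{0\}$, $f(x)=x$ and $g(x,0)=-x^3$. Both $f$ and $\varphi$ have range $\mathbb R$, so they are convexlike. Conditions (A1)–(A3) hold at the optimal point $\bar x=0$, and $x_0=1$ is a Slater point. Nevertheless, (1) forces $\bar\lambda=0$.

## 4 Conclusions

The Fritz John theorem of [10] is false as printed, but one penalty argument proves two corrected forms of it. Assumption A alone gives the relaxed conditions (4). Adding (A3) gives the printed conditions (1), and this covers closed partial subdifferentials, constraints convex in the decision variable, and affine uncertainty. Neither form requires convexlikeness or regularity. The proof relies on finite-dimensional compactness, and it would be natural to ask how far it extends to Banach spaces.
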